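# Data-driven Multiple Hyper-parameter Tuning with Quadratic Summaries: Logarithmic Dependence on Dimension and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for data-driven hyperparameter tuning describe the loss by a first-order formula over the reals. The known pseudo-dimension bounds grow with the product of the dimensions of the quantified blocks. We show that each dimension can be replaced by the number of quadratic statistics through which the formula reads the block, after which the dimension appears only inside a logarithm. Coordinates are such statistics, so the theorem covers every polynomial formula. Its constants are absolute for any number of blocks, and each of its terms is necessary. For ordinary formulas we obtain the exact leading constant of the worst-case pseudo-dimension. For a fixed number of blocks of equal size, we also determine its order in every degree, once the number of polynomials exceeds a constant. Degrees one, two, and at least three give three different answers.

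## 1. Introduction

Data-driven algorithm design chooses hyperparameters $\alpha\in\mathcal A\subseteq\mathbb R^p$ from a sample of problem instances. On an instance $x$, a model $\theta\in\Theta\subseteq\mathbb R^d$ is fitted with a training objective $f$ and scored with a validation objective $g$:

$$
\ell_\alpha(x)=\inf_{\theta\in\mathcal S(x,\alpha)}g(x,\alpha,\theta),\qquad \mathcal S(x,\alpha)=\arg\min_{\theta\in\Theta}f(x,\alpha,\theta).\tag{1}
$$

The number of instances needed is controlled by the pseudo-dimension of $\mathcal L=\{\ell_\alpha:\alpha\in\mathcal A\}$.

Le, Nguyen and Nguyen (2026) gave a general method for bounding it. Suppose each condition $\ell_\alpha(x)\ge t$ is expressed by a formula with quantifier blocks of dimensions $d_1,\dots,d_K$ and $M$ polynomials of degree at most $\Delta$. For fixed $K$, their main result (Theorem 4.1 there) is

$$
\operatorname{Pdim}(\mathcal L)=O\Big(p\prod_k(d_k+1)\log M+p^2\prod_kd_k\log\Delta\Big).\tag{2}
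$$

Nguyen and Nguyen (2026, Theorem 4.2) removed the second factor of $p$, again for fixed $K$:

$$
\operatorname{Pdim}(\mathcal L)=O\Big(p\prod_k(d_k+1)\log(2M)+p\prod_kd_k\log(2\Delta)\Big).\tag{3}
$$

Both bounds charge for every coordinate of the model. Yet many objectives see a large model only through a few quantities, such as squared residuals, squared norms or bilinear predictions. These quantities are nonlinear, so restricting to a subspace does not remove the other coordinates. We show that their number nevertheless governs the pseudo-dimension.

**Contributions.**

- Theorem 4.1 replaces each $d_k$ by the length $m_k$ of a *quadratic summary* of the $k$-th block, at a cost logarithmic in $d_k/m_k$. The choice $m_k=d_k$ is always available. When $K$, $M$, $\Delta$ and the $m_k$ are bounded, the dependence $\prod_kd_k$ drops to $\sum_k\log d_k$.
- Theorem 5.1 shows that every term of the new bound is needed. It also identifies the leading constant for ordinary formulas.
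- Theorem 5.3 determines the worst case under the original hypotheses of (2), for blocks of equal size. The bound (3) can be too large by a factor $d/\log d$ in degree two, and by a factor $\log d$ in every fixed higher degree.
- Theorem 6.1 carries the logarithmic dependence over to (1), without convexity or uniqueness of minimizers. Section 7 gives examples.

**Technical challenges.** The range of a quadratic map is in general non-convex, and describing it by general-purpose quantifier elimination gives degrees exponential in $d$. Critical points over quadratic maps are much easier to count, but counting needs a generic perturbation, which may change the truth of a quantified formula. We therefore require an approximation to be correct only on a prescribed finite set, and prove that this weaker property survives quantification.

**Notations.** We write $\log$ for $\log_2$, $Z(P)$ for the real zero set of $P$, and $\operatorname{frac}(u)=u-\lfloor u\rfloor$. Constants in $O_K,\Omega_K,\Theta_K$ depend only on $K$. In our own results, all other implied constants are absolute.

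### 1.1 Related Works

**Guarantees for data-driven tuning.** Goldberg and Jerrum (1995) bounded the VC dimension of classes defined by real formulas. Balcan et al. (2025) treated piecewise polynomial training objectives with one hyperparameter. The closest works to ours are those proving (2) and (3), which also give lower bounds for one block. Logarithmic dependence on dimension was known for ridge regression, through its closed-form solution (Balcan et al., 2022).

**Sets defined by few quadratics.** Barvinok (1997) showed that such sets have topological complexity polynomial in the dimension. Grigoriev and Pasechnik (2005) studied sets defined over a quadratic map, and Basu, Pasechnik and Roy (2010) studied partly quadratic systems. Our summaries are modeled on these settings. What we add is a bound that passes through arbitrary quantifier alternation and does not depend on the number of free variables.

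**Sources of the techniques.** Counting Lagrange systems is standard (Catanese et al., 2006; Nie and Ranestad, 2009), as is the use of Sard's theorem for VC bounds (Karpinski and Macintyre, 1997). Our separation lemma is in the spirit of the approximations of Gabrielov and Vorobjov (2009) and the honest definitions of Chernikov and Simon (2013). The lower bounds use bit extraction (Bartlett et al., 2019) and the reuse of a subformula under a universal quantifier (Fischer and Rabin, 1974; Davenport and Heintz, 1988).

## 2. Preliminaries

### 2.1 Backgrounds on Learning Theory

A class $\mathcal F=\{f_\alpha\}$ *shatters* $x_1,\dots,x_N$ if, for some thresholds $t_i$, the vector $(\mathbb I(f_\alpha(x_i)\ge t_i))_{i\le N}$ takes all $2^N$ values. The largest such $N$ is $\operatorname{Pdim}(\mathcal F)$. For losses in $[-H,H]$, empirical risk minimization achieves excess risk $\epsilon$ with probability $1-\delta$ from $O(H^2\epsilon^{-2}(\operatorname{Pdim}(\mathcal F)+\log(1/\delta)))$ instances (see Anthony and Bartlett, 1999).

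### 2.2 First-order Formulas and Counting Tools

A *polynomial first-order formula* (FOL) has the form

$$
(Q_1\theta^{[1]}\in\mathbb R^{d_1})\cdots(Q_K\theta^{[K]}\in\mathbb R^{d_K})\ \psi(\alpha,\theta^{[1]},\dots,\theta^{[K]}),
$$

where the quantifiers alternate and $\psi$ is a Boolean combination of polynomial sign conditions. We use two classical bounds.

**Theorem 2.1** (Warren, 1968, Theorem 2). *Let $P_1,\dots,P_N$ be nonzero real polynomials of degree at most $D$ in $p$ variables. The complement of $\bigcup_iZ(P_i)$ has at most $2(2D)^p\sum_{k\le p}2^k\binom Nk$ connected components. For $N\ge p$, this is at most $(8eDN/p)^p$.*

**Theorem 2.2** (Multihomogeneous Bézout bound; Morgan and Sommese, 1987). *Split the unknowns of a square polynomial system into groups of sizes $n_1,\dots,n_g$. Suppose equation $i$ has degree at most $e_{ij}$ in group $j$. Then the number of isolated complex solutions is at most the coefficient of $\prod_jy_j^{n_j}$ in $\prod_i\sum_je_{ij}y_j$.*

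We also use standard facts on semi-algebraic sets (Bochnak et al., 1998). They are locally connected. Their dimension equals that of their Zariski closure and does not increase under polynomial maps. An algebraic set of codimension at least two does not disconnect a connected open set.

## 3. Problem Settings

The upper bounds hold for any $\mathcal A\subseteq\mathbb R^p$. The lower bounds hold for any box $\mathcal A$ with nonempty interior. All size and degree parameters are positive integers.

**Definition 3.1** (Quadratic summary). A map $s:\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ is a *quadratic summary* of length $m$ and degree $\Delta$ if its coordinates are computed successively as

$$
s_i=q_i(z,s_1,\dots,s_{i-1},\theta),\qquad i=1,\dots,m.
$$

Each polynomial $q_i$ has degree at most two in $\theta\in\mathbb R^d$, and total degree at most $\Delta$ in its other arguments.

**Definition 3.2** (Summarized formula). A *summarized formula* with dimensions $(d_k)$, lengths $(m_k)$ and complexity $(M,\Delta)$ is

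$$
(Q_1\theta^{[1]}\in\mathbb R^{d_1})\cdots(Q_K\theta^{[K]}\in\mathbb R^{d_K})\ \psi(\alpha,s^{[1]},\dots,s^{[K]}).
$$

Here $s^{[k]}$ is a quadratic summary of $\theta^{[k]}$ of length $m_k$ and degree $\Delta$, with $z=(\alpha,s^{[1]},\dots,s^{[k-1]})$. The formula $\psi$ is quantifier-free and uses at most $M$ polynomials of degree at most $\Delta$.

**Remark 3.3.** The identity $s^{[k]}=\theta^{[k]}$ is a summary. Hence every polynomial FOL is a summarized formula with $m_k=d_k$.

## 4. A Learning-theoretic Complexity Framework via Quadratic Summaries

Throughout, $\Pi_k=\prod_{j\le k}(m_j+1)$ and $\Pi_0=1$.

**Theorem 4.1** (Pseudo-dimension bound). *Let $\mathcal F=\{f_\alpha:\alpha\in\mathcal A\}$. Suppose that for every $x$ and $t$, the condition $f_\alpha(x)\ge t$ is equivalent on $\mathcal A$ to a summarized formula with dimensions $(d_k)$, lengths $(m_k)$ and complexity $(M,\Delta)$. Put*

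$$
\Lambda=\Pi_K\Big(25+\log\Delta+\log\Big(1+\frac M{m_K+1}\Big)\Big)+2\sum_{k=1}^K\Pi_k\log\Big(1+\frac{d_k}{m_k+1}\Big).
$$

*Then $\operatorname{Pdim}(\mathcal F)\le p(\Lambda+\log\Lambda+1)$.*

*Proof sketch.* We eliminate the blocks from the inside out. At each stage, the current truth set agrees on any given finite set with a union of components of the complement of a hypersurface. The next hypersurface comes from a Lagrange system. Because the summary is quadratic, the $d_k$ stationarity equations are linear in $\theta^{[k]}$. They therefore contribute a factor $(1+d_k/m_k)^{O(m_k)}$ to the Bézout number, instead of one exponential in $d_k$. Appendix A has the full proof.

**Corollary 4.2.** *Suppose the threshold conditions of $\mathcal F$ are polynomial FOLs with dimensions $(d_k)$ and at most $M$ polynomials of degree at most $\Delta$.*

*(a) Theorem 4.1 holds with $\Lambda=\prod_k(d_k+1)\cdot\big(29+\log\Delta+\log(1+\frac M{d_K+1})\big)$.*

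*(b) If the polynomials have degree at most two in $\theta^{[K]}$ and $M\le d_K$, then*

$$
\operatorname{Pdim}(\mathcal F)=O\Big(pM\prod_{k<K}(d_k+1)\,\log\frac{2\Delta d_K}M\Big).
$$

*Proof.* For (a), use identity summaries and $\sum_k\Pi_k\le2\Pi_K$. For (b), use identity summaries for $k<K$, and summarize the last block by the $M$ polynomials themselves. ∎

**Comparison to existing works.** Part (a) has exactly the hypotheses of (2) and (3). It removes the restriction to fixed $K$ and replaces $M$ by $M/d_K$ in the logarithm. Part (b) changes the dependence on $d_K$ from linear to logarithmic. Theorem 4.1 does the same for every block that has a short summary.

## 5. Lower Bounds

### 5.1 Every term is necessary

**Theorem 5.1** (Pseudo-dimension lower bound). *Let $m_k\le d_k$ for all $k$, let $\bar m=\sum_km_k$, and let $M\ge8K\bar m$. There are $\{0,1\}$-valued classes satisfying the hypotheses of Theorem 4.1 whose pseudo-dimensions are at least*

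*(a) $p\big\lfloor\Pi_K\log\big(\Delta\lfloor M/(8\bar m)\rfloor\big)\big\rfloor$;*

*(b) $p\big\lfloor\frac13\Pi_k\log(1+\lfloor d_k/m_k\rfloor)\big\rfloor$, for any $k$ with $m_k\ge2$, provided $\Delta\ge2$.*

*Proof sketch.* Each block splits a number into $m_k+1$ digits, and the next block challenges one of them. The recursion ends either with explicit polynomials or with a summary that forces its own coordinates to be integers. See Appendix B.1.

Let $V$ be the largest pseudo-dimension of a class satisfying the hypotheses of Corollary 4.2, for given $p,(d_k),M,\Delta$.

**Corollary 5.2.** *(a) If $2\le m_k\le d_k$ for all $k$, $\Delta\ge2$ and $M\ge(8K\bar m)^2$, then Theorem 4.1 is optimal up to a factor $O(K)$.*

*(b) Fix the block dimensions, and let $M\Delta\to\infty$ with $M\ge8K\sum_kd_k$. Then, uniformly in $p$,*

$$
V=(1+o(1))\,p\prod_k(d_k+1)\,\log(M\Delta).
$$

*Proof.* In (a), $\lfloor M/(8\bar m)\rfloor\ge\lfloor\sqrt M\rfloor$, so Theorem 5.1 matches each of the $K+1$ terms of $\Lambda$ up to a constant. For (b), compare Corollary 4.2(a) with Theorem 5.1(a) at $m_k=d_k$. ∎

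### 5.2 The worst case in every degree

The next theorem also covers formulas with far fewer polynomials than variables.

**Theorem 5.3** (Three regimes). *For every $K$ there is $M_0(K)$ such that, for $d_1=\dots=d_K=d$, all $M\ge M_0(K)$ and all $p,d,\Delta\ge1$,*

$$
V=\begin{cases}
\Theta_K\big(p\,\min(M,d)^K\log(2+M/d)\big),&\Delta=1,\\[2pt]
\Theta_K\big(p\,d^{K-1}\log\binom{M+d}d\big),&\Delta=2,\\[2pt]
\Theta_K\big(p\,d^K\log(\Delta+M/d)\big),&\Delta\ge3.
\end{cases}
$$

The proof is in Appendix B.2. The theorem explains the two restrictions in Definition 3.2. By the case $K=1$, $\Delta=3$, a constant number of *cubic* statistics can force pseudo-dimension $\Omega(pd)$. By the case $K=2$, $\Delta=2$, so can a constant number of quadratic statistics that mix the raw coordinates of two blocks.

**Remark 5.4.** All our lower-bound classes are $\{0,1\}$-valued, and negating a formula preserves its parameters. Attaching a label to each instance therefore turns tuning into agnostic classification. So these bounds also give sample complexity $\Omega(\operatorname{Pdim}/\epsilon^2)$ (Anthony and Bartlett, 1999, Theorem 5.2).

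## 6. Data-driven Tuning via Training and Validation Objectives

**Assumption 6.1.** For every $x$, the set $\mathcal A\times\Theta$ is a union of at most $T$ pieces

$$
\{(\alpha,\theta)\in\mathcal A\times\mathbb R^d:\psi(\alpha,s(\alpha,\theta))\}.
$$

Each piece has its own summary $s$, of length $m$ and degree $\Delta$, and its own quantifier-free $\psi$, with at most $M$ polynomials of degree at most $\Delta$. On the piece, $f$ and $g$ are polynomials of degree at most $\Delta$ in $(\alpha,s)$. The sets $\mathcal S(x,\alpha)$ are nonempty.

The piecewise polynomial setting of Le et al. (2026) is the case $m=d$.

**Theorem 6.1** (Pseudo-dimension of the bi-level loss). *Under Assumption 6.1, the class defined by (1) satisfies*

$$
\operatorname{Pdim}(\mathcal L)=O\Big(p\log T+pm\log\Big(\Delta\Big(2+\frac{M+d}m\Big)\Big)\Big).
$$

*For $2\le m\le d$, $\Delta\ge2$ and $M\ge8m$, the second term is attained up to a constant, even with $f\equiv g$ and $T=2$.*

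*Proof sketch.* We use the classical value-function reformulation of bi-level programs (Ye and Zhu, 1995). It couples two independent copies of the model through a single scalar. Appendix C gives the details.

## 7. Applications in Learning Problems

In each example we assume that training minimizers exist, and apply Theorem 6.1 with $T=1$.

**Quadratically constrained models.** Let $\Theta$ be defined by $r\ge1$ quadratic equations or inequalities. Let $f$ and $g$ be possibly indefinite quadratics in $\theta$, with coefficients of degree at most $\Delta$ in $\alpha$. This covers trust-region problems and regularized leading eigenvectors. The constraints and the two objectives form a summary of length $r+2$, so

$$
\operatorname{Pdim}(\mathcal L)=O\big(pr\log(\Delta(2+d/r))\big).
$$

**Factorized matrix models.** Let $\theta=(U,W)$ have $d$ entries in total, and let the predictions be $\langle A_i,UW^\top\rangle$. Take squared losses on $n$ training and validation measurements in all, and add a penalty $\sum_j\alpha_jR_j(U,W)$ with quadratic $R_j$. The predictions and the penalty form a summary of length $n+1$. Although training is non-convex,

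$$
\operatorname{Pdim}(\mathcal L)=O\big(pn\log(2+d/n)\big).
$$

**Sums of Euclidean seminorms.** Let $f=\|A\theta-b\|^2+\sum_{i\le p}\alpha_i\|B_i\theta\|$ and $g=\|A'\theta-b'\|^2$, with arbitrary matrices $B_i$. Following Le et al., add variables $\nu_i\ge0$ with $\nu_i^2=\|B_i\theta\|^2$. The $\nu_i$, the $\|B_i\theta\|^2$ and the two squared residuals form a summary of length $2p+2$. Hence

$$
\operatorname{Pdim}(\mathcal L)=O\big(p^2\log(2+d/p)\big).
$$

For the special case of the group lasso, Le et al. obtained $O(p^3d+p^2d^2)$, which Nguyen and Nguyen reduced by a factor $p$.

## 8. Conclusion and Future Works

Up to logarithmic factors, the pseudo-dimension of a first-order definable loss is bounded in terms of the number of quadratic statistics read from each block. The logarithms are necessary, and the statement fails for cubic statistics. Our results leave a factor $O(K)$ in Corollary 5.2(a), and Theorem 5.3 does not treat blocks of unequal size. The proofs are also non-algorithmic, so efficient empirical risk minimization for short summaries remains a separate question.

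## Appendix A. Proofs for Section 4

### A.1 Approximation on finite sets

**Definition A.1.** An *$(r,D)$-frame* in $\mathbb R^n$ is a pair $(U,P)$, where $P$ is a product of at most $r$ nonzero polynomials of degree at most $D$, and $U$ is a union of connected components of $\{P\ne0\}$. Let $S\subseteq\mathbb R^n$.

- The frame *fits* $S$ on a set $W$ if $P$ has no zero in $W$ and $U\cap W=S\cap W$.
- $S$ is *$(r,D)$-simple* if, on every finite set, some $(r,D)$-frame fits it.
- $S$ is *$(r,D,m)$-separable* if, for every finite $Y\subseteq S$ and every compact semi-algebraic $X$ of dimension at most $m$ disjoint from $S$, some $(r,D)$-frame has $Y\subseteq U$ and $U\cap X=\emptyset$.

Taking the remaining components shows that the complement of an $(r,D)$-simple set is $(r,D)$-simple. Multiplying the polynomials shows that a Boolean combination of $(r_i,D)$-simple sets is $(\sum_ir_i,D)$-simple.

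**Lemma A.2** (Separation).

*(a) A set defined without quantifiers by $M$ polynomials of degree at most $\Delta$ is $(4M,\Delta,m)$-separable for every $m$.*

*(b) An $(r,D)$-simple set is $((m+1)r,D,m)$-separable.*

*Proof.* Fix $S$, $Y$ and $X$ as in the definition.

(a) Let $h_j$ be the nonconstant polynomials of the formula. Choose $\eta>0$ smaller than every nonzero $|h_j(y)|$ with $y\in Y$. For $y\in Y$, let $C_y(\delta)$ be the closed set where, for each $j$, we have $h_j\ge\eta$, $|h_j|\le\delta$ or $h_j\le-\eta$, according as $h_j(y)$ is positive, zero or negative.

These sets decrease to $C_y(0)\subseteq S$ as $\delta\downarrow0$. By compactness they all miss $X$ for some $\delta\in(0,\eta)$. Take

$$
P=\prod_j(h_j-\eta)(h_j+\eta)(h_j-\delta)(h_j+\delta),\qquad U=\{P\ne0\}\cap\bigcup_{y\in Y}C_y(\delta).
$$

(b) For a frame $(U,P)$, the set $\widehat U=U\cup Z(P)$ is closed. We show by induction on $m$ that there are $m+1$ frames of type $(r,D)$, each fitting $S$ on $Y$, whose sets $\widehat U$ have no common point in $X$. Intersecting their sets $U$ and multiplying their polynomials then proves (b). The claim is trivial when $X$ is empty, which includes the base case $m=-1$.

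Let $V_i$ be the irreducible components of the real Zariski closure of $X$, and put $X_i=X\cap V_i$. Choose increasing finite sets $W_j\subseteq X$, each meeting every $X_i$, whose union contains a dense subset of every $X_i$. Let $(U_j,P_j)$ fit $S$ on $Y\cup W_j$.

The restriction of $P_j$ to $X_i$ is nonzero and lies in a finite-dimensional space independent of $j$. Pass to a subsequence such that, for every $i$, the functions $P_j/\max_{X_i}|P_j|$ converge uniformly on $X_i$. The limit is the restriction of a polynomial $R_i$ that does not vanish identically on $X_i$. Since $V_i$ is irreducible, the compact semi-algebraic set $X'=\bigcup_i(X_i\cap Z(R_i))$ has dimension at most $m-1$.

By induction, there are $m$ frames whose sets $\widehat U$ have an intersection $C$ disjoint from $X'$. For $m=0$, take $C$ to be the whole space. Let $x\in C\cap X_i$. Then $R_i(x)\ne0$, so $x$ has a connected, relatively open neighborhood $O\subseteq X_i$ on which $|R_i|$ is bounded away from zero.

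For all large $j$, the polynomial $P_j$ has no zero in $O$, and $O$ contains a point of $W_j$. That point is outside $S$, hence outside $U_j$. By connectedness, $O\cap\widehat U_j=\emptyset$. Finitely many such neighborhoods cover each compact set $C\cap X_i$. So $\widehat U_j\cap C\cap X=\emptyset$ for large $j$, which supplies the last frame. ∎

### A.2 Eliminating one block

**Lemma A.3.** *Let $S\subseteq\mathbb R^n\times\mathbb R^m$ be $(r,D,m)$-separable, and let $s:\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ be a quadratic summary of degree at most $D$. Put $u=m+1$. Then*

$$
S'=\{z:\exists\theta\ \ (z,s(z,\theta))\in S\}
$$

*is $(1,D')$-simple, where*

$$
D'=\big[2^9D\,(1+r/u)(1+d/u)^2\big]^u.
$$

*Proof.* Fix a finite set $W\subset\mathbb R^n$.

**Step 1: a stable approximation.** For each $w\in W\cap S'$ choose a witness $\theta_w$. Choose $R>0$ with $R^2>1+\|\theta_w\|^2$ for all of them. Put

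$$
Y=\{(w,s(w,\theta_w)):w\in W\cap S'\},\qquad X=\{(w,s(w,\theta)):w\in W\setminus S',\ \|\theta\|\le R+1\}.
$$

The set $X$ is compact, semi-algebraic and disjoint from $S$. It lies in $W\times\mathbb R^m$, so its dimension is at most $m$. Let $(U,P)$ separate $Y$ from $X$, and write $P=P_1\cdots P_r$, padding with constant factors.

Put $F(z,\theta)=P(z,s(z,\theta))$, and let $\Omega$ be the open set where $(z,s(z,\theta))\in U$. Then $F\ne0$ on $\Omega$ and $F=0$ on $\partial\Omega$. Rescale $P$ so that $|F(w,\theta_w)|\ge1$ at all witnesses. For $(c_0,c)\in\mathbb R^{1+d}$, define

$$
b(\theta)=c_0+\langle c,\theta\rangle-\|\theta\|^2,\qquad h=b-F^{-2}\quad\text{on }\Omega.
$$

If $(c_0,c)$ is close to $(R^2,0)$, then $h(w,\theta_w)>0$ at all witnesses, and $b\ge0$ implies $\|\theta\|\le R+1$.

On $\{(z,\theta)\in\Omega:h\ge0\}$ we have $F^2\ge1/\max b$, so this set is closed in $\mathbb R^{n+d}$. It is bounded in $\theta$, so its projection $E\subseteq\mathbb R^n$ is closed. By construction,

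$$
W\cap S'\subseteq\operatorname{int}E,\qquad (W\setminus S')\cap E=\emptyset.\tag{4}
$$

If $z\in\partial E$, then $h(z,\cdot)$ is nonnegative somewhere and positive nowhere. Hence some $\theta$ satisfies

$$
h(z,\theta)=0,\qquad\nabla_\theta h(z,\theta)=0.\tag{5}
$$

**Step 2: regularity.** On $\Omega$, put $\varphi=\|\theta\|^2+F^{-2}$ and $G=(\varphi-\langle\theta,\nabla_\theta\varphi\rangle,\ \nabla_\theta\varphi)$. Then $(h,\nabla_\theta h)$ is the image of $(c_0,c)-G$ under the invertible linear map $(a_0,a)\mapsto(a_0+\langle\theta,a\rangle,a)$. By Sard's theorem we may choose $(c_0,c)$ to be a regular value of $G$. The Jacobian of (5) in $(z,\theta)$ then has rank $d+1$ at every solution.

**Step 3: a polynomial system.** Treat $s,\lambda\in\mathbb C^m$, $\mu\in\mathbb C^r$ and $\nu\in\mathbb C$ as further unknowns, and consider

$$
\begin{aligned}
s_i&=q_i(z,s,\theta)&&(i\le m),\\
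\mu_jP_j(z,s)&=1&&(j\le r),\\
\lambda_i&=\textstyle\sum_j\mu_j\,\partial_{s_i}P_j+\sum_{l>i}\lambda_l\,\partial_{s_i}q_l&&(i\le m),\\
\nu&=P(z,s)^2,\\
\nu\,b(\theta)-1&=0,\\
\nu\nabla b+2\textstyle\sum_l\lambda_l\nabla_\theta q_l&=0.
\end{aligned}\tag{6}
$$

Over $\Omega$, the first four lines determine $s_1,\dots,s_m,\mu,\lambda_m,\dots,\lambda_1,\nu$ in this order. Their Jacobian in these unknowns is triangular and invertible. With these values, the chain rule gives $\sum_l\lambda_l\nabla_\theta q_l=\nabla_\theta F/F$. The left sides of the last two lines thus become $F^2h$ and $F^2\nabla_\theta h$.

Every solution of (5) therefore lifts to a solution of (6) at which the Jacobian has full row rank. The system has $n-1$ more unknowns than equations. So the lift lies on an irreducible component of dimension $n-1$ of the complex solution set.

Project all components of dimension $n-1$ to $z$-space and take Zariski closures. Let $\mathcal H$ be the union of the closures that are hypersurfaces, and $\mathcal H'$ the union of the others. Then

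$$
\partial E\subseteq\mathcal H\cup\mathcal H',\qquad\dim\mathcal H'\le n-2.
$$

**Step 4: the degree of $\mathcal H$.** Each irreducible component of $\mathcal H$ is dominated by a component of (6) of the same dimension. Outside a proper closed subset, the fibers in that component are finite, nonempty and disjoint from the other components of (6). A generic complex line $z=z_0+\tau z_1$ meets $\mathcal H$ in $\deg\mathcal H$ distinct points, none of them in these exceptional subsets. Each such point gives an isolated solution of the square system obtained by substituting the line into (6).

Apply Theorem 2.2 with the groups $(\tau,s)$, $(\nu,\lambda)$, $\theta$ and $\mu$, of sizes $u,u,d,r$. It bounds $\deg\mathcal H$ by the coefficient of $y_1^uy_2^uy_3^dy_4^r$ in

$$
(Dy_1+2y_3)^m(Dy_1+y_4)^r(Dy_1+y_2+2y_3+y_4)^m(2rDy_1+y_2)(y_2+2y_3)(Dy_1+y_2+y_3)^d.
$$

All coefficients are nonnegative. So this coefficient is at most the product divided by the monomial, evaluated at any positive point. Take

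$$
Dy_1=y_2=\xi:=(1+d/u)^{-1},\qquad y_3=1,\qquad y_4=\rho:=1+r/u.
$$

Since $\xi\le1$, $r/\rho\le u$ and $d\xi\le u$, the six factors are at most

$$
3^m,\quad\rho^re^u,\quad(5\rho)^m,\quad2u\rho,\quad3,\quad e^{2u}.
$$

The monomial equals $\xi^{2u}D^{-u}\rho^r$. Using $2u/5\le(3/2)^u$ and $22.5e^3<2^9$, we get

$$
\deg\mathcal H\le\frac{2u}5\big(15e^3D\rho\,\xi^{-2}\big)^u\le D'.
$$

**Step 5: the frame.** The real or imaginary part of an equation of $\mathcal H$ is a nonzero real polynomial $Q$ of degree at most $D'$ that vanishes on $\mathcal H\cap\mathbb R^n$. Take $Q=1$ if $\mathcal H$ is empty.

For each component $O$ of $\{Q\ne0\}$, the set $O\setminus\mathcal H'$ is connected and misses $\partial E$. It therefore lies inside $E$ or outside $E$. Let $U'$ be the union of the components of the first kind. Since $\mathcal H'\cap\mathbb R^n$ is nowhere dense, $U'$ and $E$ agree outside $Z(Q)\cup\partial E$.

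By (4), for all small $v$ and all $w\in W$, the point $w+v$ is outside $\partial E$ and belongs to $E$ exactly when $w\in S'$. Choose such a $v$ with $Q(w+v)\ne0$ for all $w\in W$. Then $(U'-v,\ Q(\cdot+v))$ fits $S'$ on $W$. ∎

### A.3 Proof of Theorem 4.1

Fix a formula. Let $S_K$ be the set defined by $\psi$, with the summary values treated as independent variables. Define

$$
S_{k-1}=\{z:Q_k\theta\ \ (z,s^{[k]}(z,\theta))\in S_k\}.
$$

Then $S_0$ is the truth set of the formula. Put $u_k=m_k+1$, $r_K=4M$, and $r_k=u_k$ for $k<K$. Set

$$
D_K=\Delta,\qquad D_{k-1}=\big[2^9D_k(1+r_k/u_k)(1+d_k/u_k)^2\big]^{u_k}.
$$

We claim that $S_{k-1}$ is $(1,D_{k-1})$-simple. Both $S_k$ and its complement are $(r_k,D_k,m_k)$-separable. This follows from Lemma A.2(a) for $k=K$, and from downward induction and Lemma A.2(b) for $k<K$. Lemma A.3 now gives the claim. For a universal quantifier, we complement before and after applying it.

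Unrolling the recursion and using $\sum_{k<K}\Pi_k\le\Pi_K$ and $\Pi_K\ge2$,

$$
\log D_0=\Pi_K\log\Delta+\sum_k\Pi_k\Big(9+\log\Big(1+\frac{r_k}{u_k}\Big)+2\log\Big(1+\frac{d_k}{u_k}\Big)\Big)\le\Lambda-\log(8e).
$$

Suppose $N\ge p$ instances are shattered, and let $W$ contain one hyperparameter for each of the $2^N$ patterns. Fit each of the $N$ truth sets on $W$ by a $(1,D_0)$-frame. Distinct points of $W$ then lie in distinct components of the complement of the $N$ zero sets.

By Theorem 2.1, $y=N/p$ satisfies $y\le\Lambda+\log y$. Since $\log y\le y/2$ for $y\ge4$, we have $y\le2\Lambda$. Substituting back gives $y\le\Lambda+\log\Lambda+1$. ∎

## Appendix B. Proofs for Section 5

In every construction, $f_\alpha(x)$ is the truth value of a formula attached to $x$. Each threshold condition is then that formula or a constant.

### B.1 Proof of Theorem 5.1

A *test* is a statement $\operatorname{frac}(u)\in I$, where $u$ is an affine form and $I$ is one of $\{0\}$, $(0,1)$, $[0,\frac12)$, $[\frac12,1)$. The negation of a test is a test. A *level-$k$ clause* is a disjunction of tests indexed by $0,\dots,m_k$, with forms in $(\alpha,s^{[1]},\dots,s^{[k]})$. Here $m_0=0$.

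We will choose integers $B_k$ and express each level-$k$ clause by a formula in the blocks $k+1,\dots,K$ that starts with $\exists$. The formula must be correct whenever all forms of the clause lie in $[0,B_k)$. The summaries will not depend on the clause.

**Passing from level $k$ to level $k-1$.** Let $s=s^{[k]}$ consist of the first $m_k$ coordinates of $\theta^{[k]}$. Put $B=B_k$ and $B_{k-1}=B^{m_k+1}$. Given the clause $\bigvee_j[\operatorname{frac}(u_j)\in I_j]$, define

$$
u_{j,1}=s_1-jB,\qquad u_{j,i}=s_i\ \ (2\le i\le m_k),\qquad u_{j,0}=u_j-\sum_{i\ge1}B^iu_{j,i}.
$$

Let the *guard* $G_j$ say that $u_{j,0},\dots,u_{j,m_k}\in[0,B)$. Let $C_j$ be the level-$k$ clause

$$
[\operatorname{frac}(u_{j,0})\notin I_j]\ \vee\ \bigvee_{i\ge1}[\operatorname{frac}(u_{j,i})\ne0].
$$

When all $u_j\in[0,B_{k-1})$, expansion in base $B$ shows that the given clause is equivalent to

$$
\exists\theta^{[k]}\ \bigvee_j(G_j\wedge\neg C_j).
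$$

Under $G_j$ we may replace $C_j$ by its formula. The guards place $s_1$ in disjoint intervals and do not involve later blocks. At most one guard holds, so the common quantifier prefix of the formulas $\neg C_j$ can be moved in front of the disjunction.

**Counting forms.** Start from one level-zero test, and let $n_k$ count the distinct pairs (index, form) generated at level $k$. Index $0$ contributes at most $n_{k-1}$ pairs, index $1$ at most $m_{k-1}+1$, and the other indices $m_k-1$. Thus $n_k\le n_{k-1}+m_{k-1}+m_k$, and so $n_k\le2\bar m$. The guards use at most $4\bar m$ polynomials per level.

**Base case for (a).** Let $B_K=\Delta\lfloor M/(8\bar m)\rfloor$ and $R(u)=\prod_{l=0}^{B_K-1}(u-l)$. For $u\in[0,B_K)$,

$$
\operatorname{frac}(u)=0\iff R(u)=0,\qquad\operatorname{frac}(u)\in(0,\tfrac12)\iff R(u)R(u-\tfrac12)<0.
$$

Split $R$ into $\lfloor M/(8\bar m)\rfloor$ factors of degree $\Delta$. All tests on one form are then decided by the signs of $2\lfloor M/(8\bar m)\rfloor$ polynomials. The whole formula uses at most $4K\bar m+M/2\le M$ polynomials, and $\log B_0=\Pi_K\log B_K$.

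**Base case for (b).** Here the recursion starts at level $k-1$, and the blocks after $k$ are unused. Put $m=m_k$ and $n=\lfloor d_k/m\rfloor$. Name coordinates $y_{il}$ of $\theta^{[k]}$, for $1\le i<m$ and $1\le l\le n$, and put $y_{i0}=1-\sum_{l\ge1}y_{il}$. Use the summary

$$
s_i=\sum_ll\,y_{il}\quad(i<m),\qquad s_m=\sum_{i<m}\sum_{l=0}^n(s_i-l)^2y_{il}^2.
$$

For each $i$ some $y_{il}$ is nonzero, so $s_m=0$ forces $s_i\in\{0,\dots,n\}$. Unit vectors $(y_{il})_l$ attain every such tuple. Hence, subject to $s_m=0$, the form $N=\sum_{i<m}(n+1)^{i-1}s_i$ ranges exactly over the integers in $[0,B_{k-1})$, where $B_{k-1}=(n+1)^{m-1}$.

A level-$(k-1)$ clause is therefore equivalent to

$$
\exists\theta^{[k]}\ \Big[s_m=0\ \wedge\ \bigvee_j(u_j-N\in I_j)\Big].
$$

The whole formula uses at most $4(K-1)\bar m+6\bar m+1\le M$ polynomials. Also

$$
\log B_0=\Pi_{k-1}(m-1)\log(n+1)\ge\tfrac13\Pi_k\log(n+1).
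$$

**Shattering.** Let $L=\lfloor\log B_0\rfloor$, and rescale $\mathcal A$ affinely to $[0,2^L]^p$. For $j\le p$ and $1\le i\le L$, attach the test $\operatorname{frac}(2^{-i}\alpha_j)\in[\frac12,1)$ to the instance $(j,i)$. Its form lies in $[0,B_0)$. On integer vectors these tests read the binary digits of the coordinates, so all $pL$ instances are shattered. ∎

### B.2 Proof of Theorem 5.3

**Upper bounds.** For $\Delta\ge3$, use Corollary 4.2(a). For $\Delta=2$, use part (b) if $M\le d$ and part (a) otherwise, together with

$$
\log\binom{M+d}d=\Theta\Big(\min(M,d)\log\Big(1+\frac{\max(M,d)}{\min(M,d)}\Big)\Big).
$$

For $\Delta=1$, each block enters through at most $M$ linear forms. It can be restricted to a subspace of dimension $\min(M,d)$, and part (a) applies.

**Lower bounds.** If $M\ge16K^2d$, all three expressions have order $pd^K\log(\Delta M/d)$. Theorem 5.1(a) with $m_k=d$ attains this up to a factor depending on $K$.

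Assume now that $M_0(K)\le M<16K^2d$, and put $r=\lfloor M/(100K^2)\rfloor\le d/6$. Taking $M_0(K)$ large makes both $r$ and $d$ as large as we need.

Let $J$ be an interval. A *$k$-block description* of $F:J\to J$ is a polynomial FOL $\varphi(x,y)$ with $k$ blocks that is equivalent to $y=F(x)$ whenever $x\in J$. Its first block must be existential, with at most $d/2$ variables. The other blocks have at most $d$ variables.

We use two families of maps: $F_B(x)=\operatorname{frac}(Bx)$ on $[0,1)$, and the Chebyshev polynomials $C_B$ on $[-1,1]$. In both, the $n$-th iterate has index $B^n$.

We also use a *selector of size $n$*. It consists of four equations in $(w,j)\in\mathbb R^{n+1}$:

$$
\sum_iw_i=1,\qquad\sum_iw_i^2=1,\qquad\sum_ii\,w_i^2=j,\qquad\sum_ii^2w_i^2=j^2.
$$

They imply $\sum_i(i-j)^2w_i^2=0$. So they hold exactly when $j\in\{1,\dots,n\}$ and $w$ is the $j$-th unit vector.

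**One block, degree one.** Let $B=2^r$. Quantify $r$ variables $a_i$ with $a_i=0\vee a_i=1$, and require $y=Bx-\sum_i2^{i-1}a_i$ and $0\le y<1$. This describes $F_B$ with $2r+3$ polynomials.

**One block, degree two.** Let $n_0=\lfloor d/(2r)\rfloor-1\ge2$ and $B=n_0^r$. Use $r$ selectors of size $n_0$, with outputs $j_i$. Require $y=Bx-\sum_in_0^{i-1}(j_i-1)$ and $0\le y<1$. This describes $F_B$ with $4r+3$ polynomials, and $\log B=\Omega_K(M\log(2+d/M))$.

**One block, degree at least three.** Let $a=\Delta-1\ge2$, $n_0=\lfloor d/5\rfloor$ and $B=a^{n_0}$. Quantify $z_0,\dots,z_{n_0}\in\mathbb C\cong\mathbb R^2$ subject to

$$
|z_0|^2=1,\qquad\sum_{i\ge1}|z_i|^2\le n_0.\tag{7}
$$

Put $\delta_i=|z_i-z_{i-1}^a|^2$ and $\omega(t)=t^a-1-a(t-1)$, and define

$$
\Gamma=\sum_{i=1}^{n_0}\varepsilon^i\big(\delta_i-\omega(|z_{i-1}|^2)\big).
$$

The terms $|z_{i-1}|^{2a}$ cancel, so $\Gamma$ has degree $a+1=\Delta$.

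The map $z\mapsto z^a$ is Lipschitz on bounded sets. By induction, $|z_i-z_0^{a^i}|^2\le C\sum_{l\le i}\delta_l$ on the compact set (7), where $C$ depends only on $a$ and $n_0$. Since $|z_0|=1$ and $\omega$ has a double zero at $1$, we get $|\omega(|z_{i-1}|^2)|\le C'\sum_{l<i}\delta_l$ for another such constant. For small $\varepsilon>0$,

$$
\Gamma\ge(1-C'n_0\varepsilon)\sum_i\varepsilon^i\delta_i\ge\tfrac12\sum_i\varepsilon^i\delta_i.
$$

Hence (7) and $\Gamma\le0$ force $z_i=z_{i-1}^a$ for all $i$. Conversely, every such orbit on the unit circle satisfies (7) and $\Gamma=0$. Adding $x=\operatorname{Re}z_0$ and $y=\operatorname{Re}z_{n_0}$ describes $C_B$ with five polynomials.

**Adding a block.** Let $\varphi$ be a $k$-block description of $F$, and let $n\le d/4$. Consider

$$
\exists v_0,\dots,v_n\ \forall w,j,x',y',y''\ \Big[v_0=x\wedge v_n=y\wedge\big((\mathrm{Sel}\wedge x'\in J\wedge\varphi(x',y''))\Rightarrow y''=y'\big)\Big].
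$$

For $\Delta\ge2$, the condition $\mathrm{Sel}$ is a selector of size $n$ together with $x'=\sum_iw_iv_{i-1}$ and $y'=\sum_iw_iv_i$. For $\Delta=1$, it is $\bigvee_i(x'=v_{i-1}\wedge y'=v_i)$.

In both cases $(x',y')$ ranges over the consecutive pairs $(v_{i-1},v_i)$. The formula thus requires $v_i=F(v_{i-1})$ whenever $v_{i-1}\in J$. For $x\in J$, it says that $y$ is the $n$-th iterate of $F$ at $x$.

The formula $\varphi$ occurs once, negatively. Its first block merges with the universal block, which then has at most $d/2+n+4\le d$ variables. We obtain a $(k+1)$-block description of the iterate. It has at most $11$ more polynomials if $\Delta\ge2$, and at most $2n+5$ more if $\Delta=1$.

Apply this step $K-1$ times, with $n=r$ for $\Delta=1$ and $n=\lfloor d/4\rfloor$ otherwise. The result describes $F_{B^*}$ or $C_{B^*}$ with fewer than $M$ polynomials, where $\log B^*=n^{K-1}\log B$. In the three cases, $\log B^*$ is

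$$
\Omega_K(M^K),\qquad\Omega_K\big(d^{K-1}M\log(2+d/M)\big),\qquad\Omega_K(d^K\log\Delta).
$$

These are the required orders in this range of $M$. It remains to shatter $\Omega(p\log B^*)$ instances.

**Shattering.** For $u\in[0,B^*/7]$, let $A(u)$ be the statement $F_{B^*}(u/B^*)\ge\frac12$ or $C_{B^*}(\pi u/B^*)\ge0$, as appropriate. Expressing it takes one more polynomial and one more variable in the first block.

Every open subinterval of length $3$ contains an open interval of length $\frac12$ on which $A$ holds, and one on which it fails. This is immediate for $F_{B^*}$. For $C_{B^*}$, it holds because the phase $B^*\arccos(\pi u/B^*)$ has derivative between $\pi$ and $2\pi$ in absolute value.

Let $L$ be the largest integer with $3\cdot6^{L-1}\le B^*/7$. An interval of length $3\cdot6^i$ contains one of length $3\cdot6^{i-1}$ on which $A(6^{-i}u)$ has a prescribed truth value. Choosing nested intervals for $i=L-1,\dots,0$ realizes every pattern. After rescaling $\mathcal A$ to $[0,B^*/7]^p$, the $pL$ formulas $A(6^{-i}\alpha_j)$ give a shattered set. ∎

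## Appendix C. Proof of Theorem 6.1

Fix $x$ and $t$. For $\alpha\in\mathcal A$ and $v\in\mathbb R$, consider the conditions

$$
S_1:\ \exists\theta\in\Theta\ (f\le v\wedge g<t),\qquad S_2:\ \exists\theta\in\Theta\ (f<v).
$$

If $S_1$ holds and $S_2$ fails, then $v$ is the minimum of $f$ and some minimizer has $g<t$. Conversely, such a minimizer gives $S_1\wedge\neg S_2$ at $v=\min f$. Hence

$$
\ell_\alpha(x)<t\iff\exists v\ (S_1\wedge\neg S_2).
$$

Each of $S_1,S_2$ is a disjunction, over at most $T$ pieces, of one-block summarized formulas with at most $M+2$ polynomials. Use these formulas to define $S_1$ and $S_2$ on all of $\mathbb R^{p+1}$. By Lemmas A.2(a) and A.3, each formula defines a $(1,D_1)$-simple set, where

$$
\log D_1=O\big(m\log(\Delta(2+(M+d)/m))\big).
$$

So $S_1\setminus S_2$ is $(2T,D_1)$-simple, and by Lemma A.2(b) it is $(4T,D_1,1)$-separable. Eliminate $v$ by Lemma A.3 with the identity summary. The resulting set is $(1,D_0)$-simple, with $\log D_0=O(\log T+\log D_1)$. The counting argument at the end of Appendix A.3 gives the upper bound.

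For the lower bound, take the existential formulas of Theorem 5.1 with $K=1$, and let $\Theta=\mathbb R^d$. Let $f=g$ equal $0$ where the quantifier-free part holds and $1$ elsewhere. Then $1-\ell_\alpha(x)$ is the truth value of the formula. Parts (a) and (b) give $\Omega(pm\log(\Delta M/m))$ and $\Omega(pm\log(2d/m))$, and the larger of these has the claimed order. ∎
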